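# Double Robustness to the Choice of Markov Assumption in Semi-Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Running head**: Marginal or Conditional Markov

## Abstract

In semi-competing risks data, the risk of death following illness at a given time is usually estimated under a Markov assumption. The assumption can be imposed marginally, as in recent weighted and doubly robust methods, or conditionally on covariates, as in the Cox illness-death model. Neither version implies the other, and each of the two models gives a root-$n$ estimator. We ask how well the risk can be estimated when one of them holds and it is not known which. For every submodel of the Cox model we characterize the minimax rate by a modulus of continuity, and we construct a single estimator that attains it for all submodels. The treatment and censoring models need to be correct only under the marginal assumption. With bounded baseline hazards the rate is $n^{-1/3}$, even if the treatment and censoring mechanisms are known. It is $n^{-(\alpha+1)/(2\alpha+3)}$ for baseline hazards of smoothness $\alpha$, and $\{\log n/(n\log\log n)\}^{1/2}$ for constant ones with two or more covariates. Root-$n$ estimation is restored for fully parametric analytic models, where finitely many moment corrections give an asymptotically normal estimator.

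**Keywords**: Cox model; illness-death model; minimax rate; union model.

## 1 Introduction

Semi-competing risks data record a non-terminal event, which we call illness, and a terminal event, which we call death (Fine et al., 2001). An estimand particular to such data is $\mathrm{CIF}_3(t|t_1)$, the probability of dying by time $t$ for a subject who became ill at time $t_1$. Since nobody in a sample becomes ill at exactly $t_1$, one pools subjects with different onset times. The justification is the Markov assumption, that mortality among the ill does not depend on the time of onset.

With covariates there are two such assumptions. Regression analyses impose the Markov property given the covariates, typically with a Cox model for each transition (Andersen et al., 1991). Qin, Wang and Xu (2026) impose it on the marginal law of the potential outcomes, and construct estimators that are doubly robust (DR) to the models for the event times and for treatment and censoring. They point out that the conditional property does not imply the marginal one, and for this reason they avoid conditionally Markov working models.

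Their double robustness therefore does not extend to the Markov assumption itself. If the data follow the standard Cox illness-death model, the marginal approach is in general inconsistent for $\mathrm{CIF}_3$, even with every nuisance function known. If instead the marginal assumption holds, the Cox analysis is in general inconsistent. It is natural to ask for one estimator that works in both cases, and to ask what it costs.

Related work has addressed other aspects of the Markov assumption. Knudsen et al. (2025) characterize when its two versions hold together, for a frailty that does not affect the intermediate event. Tests are given by Rodríguez-Girondo and de Uña-Álvarez (2012) and Titman and Putter (2022). Putter and Spitoni (2018) avoid the assumption by conditioning on the state occupied at $t_1$, which changes the estimand when the assumption fails. Recent robustness and efficiency theory for multi-state data (Deng et al., 2026; Maltzahn et al., 2026; Mao, 2026) concerns occupation probabilities and cumulative incidences, which are estimable at the root-$n$ rate without it. Robins and Rotnitzky (2001) study the existence of DR estimators in unions of models. Cai and Low (2004), extending Donoho and Liu (1991), describe minimax rates over unions of convex sets in Gaussian models by a modulus of continuity. We borrow their approach of testing between the models and then estimating, although their theorems do not cover the present nonlinear problem. To our knowledge, estimation under the union of the two Markov models has not been studied.

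We obtain three results. First, we reduce the minimax problem to a deterministic one: how biased can the marginal formula be at a Cox law that is within $n^{-1/2}$ of being marginally Markov? Second, we solve that problem for semiparametric, exponential and fully parametric models, and find three different rates. This contrasts with the usual DR theory, where parametric and semiparametric working models serve equally well. Third, we show that a regular asymptotically linear estimator can be constructed in the parametric case and does not exist in the semiparametric case.

Section 2 defines the models, Section 3 gives the rates, and Section 4 gives the estimators. Section 5 discusses the scope of the results. Proofs are in the Supplementary Material.

## 2 Marginal and conditional Markov models

### 2.1 Notations and assumptions

We consider one treatment arm, $a=1$, and omit the superscript on potential outcomes. Let $T_1$, $T_2$ and $C$ be the times to illness, death and censoring under that treatment, with $T_1=\infty$ if death comes first. Let $T=\min(T_1,T_2)$. For each of $n$ independent subjects we observe the treatment $A$ and covariates $Z\in\mathbb R^d$. When $A=1$ we also observe the event history up to $\min(T_2,C,\tau)$. Outcomes in the other arm are unrestricted and play no role. Write

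$$S(u|Z)=P(T>u\mid Z),\qquad G(u|Z)=P(A=1,\ C>u\mid Z).$$

Let $\lambda_1(u)$ and $\lambda_2(u)$ be the marginal transition rates to illness and to death without illness. Let $\lambda_3(u|s)$ be the marginal death rate at time $u$ given $T_1=s$. Fix $0<t_1<t\leqslant\tau$. Our estimand is

$$\theta=\int_{t_1}^t\lambda_3(u|t_1)\,du=-\log\{1-\mathrm{CIF}_3(t|t_1)\}.$$

We always use the version of $\lambda_3(u|s)$ that is continuous in $s$. Since $\theta$ is bounded in our models, every rate below also applies to $\mathrm{CIF}_3(t|t_1)$.

Throughout, $L$ is a sufficiently large constant, and $L'$ is sufficiently large in terms of $L$ and $\tau$. The first assumption is always in force.

**Assumption A.**
1. (exchangeability and conditional independent censoring) $A$, $C$ and $(T_1,T_2)$ are mutually independent given $Z$.
2. (strict positivity and bounded covariates) $G(\tau|Z)\geqslant1/L$ and $|Z|\leqslant L$.

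Let $\mathcal G$ be a nonempty working model for $G$, whose members satisfy this positivity bound. The *marginal model* $\mathcal M$ consists of the laws satisfying the following.

**Assumption B.**
1. (marginal Markov) $\lambda_3(u|s)$ does not depend on $s$.
2. (correct weights) $G\in\mathcal G$.
3. (bounds) The three marginal rates lie in $[1/L',L']$, $S(\tau|Z)\geqslant1/L'$, and $\mathrm{Var}(Z)\succeq I/L'$.

We suppose that $\mathcal G$ comes with an estimator $\hat G$ that is right-continuous and nonincreasing in $u$, takes values in $[1/L,1]$, and satisfies

$$\sup_{u,z}|\hat G(u|z)-G(u|z)|=O_p(n^{-1/2})\quad\text{uniformly over }\mathcal M. \tag{1}$$

This is the usual rate for a logistic propensity model combined with a Cox censoring model. It is trivial when $\mathcal G$ is a single known design.

The *conditional model* $\mathcal C_0$ consists of the laws satisfying the following, with no further restriction on $G$.

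**Assumption C.**
1. (conditional Markov Cox model) Given $Z$, transition $j$ has rate $\lambda_{0j}(u)R_j$, where $R_j=\exp(\beta_j^\top Z)$, $j=1,2,3$. In particular, the third rate does not depend on $T_1$.
2. (bounds) $1/L\leqslant\lambda_{0j}\leqslant L$, $|\beta_j|\leqslant L$, and $\mathrm{Var}(Z)\succeq I/L$.

By a *submodel* $\mathcal C\subset\mathcal C_0$ we mean one obtained by restricting the law of $(Z,T_1,T_2)$ only. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$ or on the law within the model.

### 2.2 Departure from the marginal Markov assumption

For $s\leqslant u$, let $H(s,u)\,ds=P(T_1\in ds,\ T_2\geqslant u)$. In both models $H\asymp1$. Define

$$\bar\lambda_3(u)=\frac{\int_0^uH(s,u)\lambda_3(u|s)\,ds}{\int_0^uH(s,u)\,ds},\qquad \bar\theta=\int_{t_1}^t\bar\lambda_3(u)\,du,\qquad B=\theta-\bar\theta .$$

The rate $\bar\lambda_3$ is the death rate among all who are currently ill. It is the target of Nelson-Aalen type estimators whether or not the process is Markov (Datta and Satten, 2001), and it solves the estimating equation of Qin et al. (2026). Thus $B$ is the error made by assuming the marginal Markov property.

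Let $\|\cdot\|_2$ denote the Lebesgue $L^2$ norm on the wedge $0<s<u\leqslant\tau$, or on $[0,\tau]$ for functions of one variable. We measure dependence on $s$ by

$$\|h\|_*^2=\int_0^\tau\min_{x\in\mathbb R}\int_0^u\{h(s,u)-x\}^2ds\,du=\int_0^\tau\frac1{2u}\int_0^u\!\!\int_0^u\{h(s,u)-h(s',u)\}^2ds\,ds'du, \tag{2}$$

and put $D=\|\lambda_3\|_*$. The marginal Markov property holds exactly when $D=0$.

In $\mathcal C_0$, let $\Lambda_{0j}$ be the cumulative baseline hazards, with increments $\Lambda_{0j}(s,u]$, and let

$$\kappa(s,u,Z)=R_1\exp\{-R_1\Lambda_{01}(s)-R_2\Lambda_{02}(s)-R_3\Lambda_{03}(s,u]\}.$$

Then $H=\lambda_{01}(s)E\kappa$, and

$$\lambda_3(u|s)=\lambda_{03}(u)\,\xi(s,u),\qquad \xi=\frac{E(\kappa R_3)}{E\kappa},\qquad \theta=\log\frac{E\kappa(t_1,t_1,Z)}{E\kappa(t_1,t,Z)}. \tag{3}$$

For example, let $Z\in\{0,1\}$. Then $\xi=1+(e^{\beta_3}-1)\,\mathrm{expit}\{\chi(s)+\chi_0(u)\}$, where $\chi_0$ is bounded and

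$$\chi=(e^{\beta_3}-1)\Lambda_{03}-(e^{\beta_1}-1)\Lambda_{01}-(e^{\beta_2}-1)\Lambda_{02}.$$

By (2),

$$D\asymp|\beta_3|\,\|\chi\|_*,\qquad |B|\lesssim|\beta_3|. \tag{4}$$

So the two Markov assumptions hold together in just two cases. Either the covariate does not affect mortality among the ill ($\beta_3=0$), or its effects on the three transitions balance ($\chi=0$).

## 3 Minimax rates when either assumption may hold

Fix $\eta\in(0,1/2)$. For a model $\mathcal P$, let $r_n(\mathcal P)$ be the infimum of those $r$ for which some estimator satisfies

$$P(|\hat\theta-\theta|>r)\leqslant\eta\quad\text{for all }P\in\mathcal P.$$

This is the best half-width of a fixed-width confidence interval of level $1-\eta$. For a submodel $\mathcal C$, define the modulus

$$\omega_{\mathcal C}(\varepsilon)=\sup\{|B(P)|:\ P\in\mathcal C,\ D(P)\leqslant\varepsilon\},$$

where the supremum of the empty set is zero.

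**Theorem 1 (Reduction to the modulus).** Separately, $r_n(\mathcal M)\lesssim n^{-1/2}$ and $r_n(\mathcal C_0)\lesssim n^{-1/2}$. There are constants $c,K>0$ such that, for all large $n$ and every submodel $\mathcal C$,

$$\max\left\{cn^{-1/2},\ \tfrac12\,\omega_{\mathcal C}(cn^{-1/2})\right\}\ \leqslant\ r_n(\mathcal M\cup\mathcal C)\ \leqslant\ Kn^{-1/2}+\omega_{\mathcal C}(Kn^{-1/2}).$$

The lower bound also holds when $G$ is a known member of $\mathcal G$.

We compute the modulus for three kinds of submodel.

- For $\alpha>0$, let $\mathcal C_\alpha$ be the submodel whose baseline hazards lie in the Hölder ball of order $\alpha$ and radius $L$. That is, their derivatives up to order $m=\lceil\alpha\rceil-1$ are bounded by $L$, and the $m$th is $(\alpha-m)$-Hölder with constant $L$.
- Let $\mathcal C_{\exp}$ be the submodel with constant baseline hazards. The law of $Z$ remains unspecified.
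- Call $\mathcal C$ *analytic* if its laws of $(Z,T_1,T_2)$ are indexed by $\vartheta$ in a compact set $\Theta\subset\mathbb R^q$, and the $\beta_j$, the $\lambda_{0j}$ and the law of $Z$ extend to real-analytic functions of $\vartheta$ near $\Theta$. Here the $\lambda_{0j}$ take values in the continuous functions with the supremum norm, and the law of $Z$ in the signed measures on $\{|z|\leqslant L\}$ with the total variation norm. Examples are constant, Gompertz or fixed-knot continuous spline hazards, with covariates on a fixed finite set.

**Theorem 2 (Three rates).**

(a) For every $\alpha\geqslant0$,
$$r_n(\mathcal M\cup\mathcal C_\alpha)\asymp n^{-(\alpha+1)/(2\alpha+3)}.$$
In particular, $r_n(\mathcal M\cup\mathcal C_0)\asymp n^{-1/3}$.

(b) If $d\geqslant2$, then
$$r_n(\mathcal M\cup\mathcal C_{\exp})\asymp\left(\frac{\log n}{n\log\log n}\right)^{1/2}.$$

(c) If $\mathcal C$ is analytic, then $r_n(\mathcal M\cup\mathcal C)\asymp n^{-1/2}$.

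In $\mathcal C_\alpha$ the function $s\mapsto\lambda_3(u|s)$ has smoothness $\alpha+1$. The rate in (a) is the classical rate for estimating a regression function of that smoothness at a point. In the worst case, then, knowing that one of the two models holds gives only the rate of smoothing over onset times.

The following example explains the cube root. Let $Z$ be uniform on $\{0,1\}^d$, and let $R_1=R_2=R_3=R=2^{Z_1}$. For a function $v$ with $v(0)=0$ and $|v'|\leqslant1/2$, let $P_v\in\mathcal C_0$ have a fixed $G\in\mathcal G$ and

$$\lambda_{01}=1,\qquad\lambda_{02}=1+v',\qquad\lambda_{03}=2 .$$

Then $\kappa=R\exp[-R\{2u+v(s)\}]$, so

$$\lambda_3(u|s)=\Phi\{u,v(s)\},\qquad\Phi(u,x)=2+\frac4{2+e^{2u+x}}. \tag{5}$$

For small $v$, define $P_v'$ by subtracting $\Phi\{u,v(s)\}-\Phi(u,0)$ from the third conditional rate and changing nothing else. The subtracted term is free of $Z$, so the law of $Z$ given $\{T_1=s,\ T_2\geqslant u\}$ is unchanged. Hence $P'_v$ has marginal third rate $\Phi(u,0)$ and belongs to $\mathcal M$.

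Now take $v(s)=(b-|s-t_1|)_+/2$. The values of $\theta$ under $P_v$ and $P_v'$ differ by order $b$. Their death rates differ by order $b$, and only for the fraction of order $b$ who became ill near $t_1$. The two laws cannot be told apart reliably unless $nb^3$ is large.

In this example $\chi=-v$ is small, so onset time carries little information about the covariate. For a single binary covariate this is the only source of difficulty. By (4) and Theorem 1, any submodel on which $\|\chi\|_*$ is bounded away from zero has rate $n^{-1/2}$.

## 4 Estimation

### 4.1 One estimator for all submodels

Split the sample into halves. On the first half, compute $\hat G$ and fit the three Cox models to the treated subjects. Maximize the partial likelihoods over $|\beta_j|\leqslant L$, and cap the Breslow estimates of $\Lambda_{01}(s)$, $\Lambda_{02}(s)$ and $\Lambda_{03}(s,u]$ at $L\tau$. This gives $\hat R_3$, $\hat\kappa$ and $\hat S=\exp(-\hat R_1\hat\Lambda_{01}-\hat R_2\hat\Lambda_{02})$. Replacing the expectations in (3) by averages over the first half gives $\hat\xi$ and the Cox estimate $\hat\theta_C$. Because of the caps, $\hat R_3$, $\hat\kappa$, $\hat S$ and $\hat\xi$ are bounded above and away from zero, even when the Cox model is wrong.

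Let $\mathbb P_n$ denote the average over the second half, and define

$$W(u)=\frac{A\,\mathbb 1(C>u)}{\hat G(u|Z)},\qquad Y_3(u)=\mathbb 1(T_1<u\leqslant T_2),\qquad N_3(u)=\mathbb 1(T_1\leqslant T_2\leqslant u).$$

The marginal estimate is the weighted Nelson-Aalen increment

$$\hat\theta_M=\int_{t_1}^t\frac{\mathbb P_n\{W(u)\,dN_3(u)\}}{\mathbb P_n\{W(u)Y_3(u)\}}.$$

We choose between the two estimates with two statistics. The first checks the marginal Markov assumption in the one direction predicted by the Cox fit. Let $U$ be the average, over ordered pairs $i\neq j$ in the second half, of

$$k_{ij}=\int_0^\tau\frac{\hat\xi(T_{1i},u)-\hat\xi(T_{1j},u)}{u}\,W_j(u)Y_{3j}(u)\,W_i(u)\,dN_{3i}(u).$$

The second checks that the weights balance the functions of $Z$ appearing in (3). Let

$$Q(u)=1-W(0)-\int_{(0,u]}\frac{\mathbb 1(T\geqslant r)}{\hat S(r|Z)}\,dW(r),\qquad V=\sum_{l=0}^1\left\|\mathbb P_n\{Q(u)\,\hat\kappa(s,u,Z)\hat R_3^{\,l}\}\right\|_2 .$$

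Here $Q$ is a Stieltjes form of the augmentation factor $Q_2$ of Qin et al. (2026). All these quantities are functions of the observed data. For a constant $K_0$, set

$$\hat\theta=\begin{cases}\hat\theta_M&\text{if }U\leqslant K_0(\|\hat\xi\|_*\,n^{-1/2}+n^{-1})\text{ and }V\leqslant K_0n^{-1/2},\\ \hat\theta_C&\text{otherwise.}\end{cases} \tag{6}$$

**Theorem 3 (Error at each law).** For every sufficiently large $K_0$ there is a constant $K$ such that, for all large $n$ and all $P\in\mathcal M\cup\mathcal C_0$, with probability at least $1-\eta$,

$$|\hat\theta-\theta|\leqslant Kn^{-1/2}+|B(P)|\,\mathbb 1\{D(P)\leqslant Kn^{-1/2}\}.$$

The estimator (6) uses no bandwidth and does not depend on the submodel. It therefore attains all the rates in Theorem 2 simultaneously.

### 4.2 Asymptotically normal estimation

Wald intervals call for an estimator that does not switch between models. We call an estimator *regular asymptotically linear* (RAL) at $P$ in a model if it has an influence function $\phi\in L^2(P)$ with the following property. Along every path through $P$ in the model that is differentiable in quadratic mean, with score $\dot\ell$, the estimand has derivative $E(\phi\dot\ell)$. For $\mathcal M\cup\mathcal C$ we use the paths lying in $\mathcal M$ or in $\mathcal C$.

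Write $\psi=e^{-\theta}=1-\mathrm{CIF}_3(t|t_1)$ and $\bar\psi=e^{-\bar\theta}$. For $k=0,1,\ldots$, let

$$\mu_k(u)=E\{T_1^k;\ T_1\leqslant t_1,\ T_2>u\},\qquad m_k=\mu_k(t)-\bar\psi\,\mu_k(t_1).$$

Every $m_k$ vanishes under the marginal Markov assumption. In an analytic model, finitely many of them reproduce the bias exactly.

**Lemma 1 (Finitely many corrections suffice).** If $\mathcal C$ is analytic, there are $J<\infty$ and smooth compactly supported functions $w_0,\ldots,w_J$ on $\mathbb R^q$ such that

$$\psi(\vartheta)=\bar\psi(\vartheta)+\sum_{k=0}^Jw_k(\vartheta)\,m_k(\vartheta)\quad\text{for all }\vartheta\in\Theta .$$

The content of the lemma is that the $w_k$ stay smooth where the two models meet, although all the $m_k$ vanish there. No rank condition is required. The proof uses an ideal of analytic germs, in the spirit of the Bautin ideal arguments of Françoise and Yomdin (1997). The lemma suggests the estimator

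$$\hat\psi=\hat{\bar\psi}+\sum_{k=0}^Jw_k(\hat\vartheta)\left\{\hat\mu_k(t)-\hat{\bar\psi}\,\hat\mu_k(t_1)\right\}. \tag{7}$$

**Theorem 4 (Existence and nonexistence of RAL estimators).**

(a) Let $\mathcal C$ be analytic and $P\in\mathcal M\cup\mathcal C$. Suppose that $\hat{\bar\psi}$, $\hat\mu_k(t)$ and $\hat\mu_k(t_1)$, $k\leqslant J$, are RAL for their targets at $P$ in $\mathcal M\cup\mathcal C$. Suppose also that $\hat\vartheta$ converges in probability to a constant, and is RAL for $\vartheta$ in $\mathcal C$ if $P\in\mathcal C$. Then (7) is RAL for $\psi$ at $P$ in $\mathcal M\cup\mathcal C$.

(b) Let $P_0$ be the law in (5) with $v=0$. For every $\alpha\geqslant0$, no estimator of $\theta$ is RAL at $P_0$ in $\mathcal M\cup\mathcal C_\alpha$, even if $G$ is known.

The quantities $\bar\psi$ and $\mu_k$ solve full data estimating equations with or without a Markov assumption. The framework of Qin et al. (2026) thus supplies DR estimators of them. The hypotheses in (a) are the standard large sample properties of those estimators and of maximum likelihood, which we assume rather than rederive.

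## 5 Discussion

We have determined the cost of leaving open whether the Markov assumption holds marginally or conditionally. It is a power of $n$ for the Cox model, a logarithmic factor when only the covariate distribution is unspecified and the hazards are constant, and a constant factor for analytic parametric models. The same rates apply to risk differences when the arms are modeled separately. The upper bounds add over the arms, and the lower bounds hold with one arm fixed.

The cost is a failure of uniformity. At a fixed law either $B=0$ or $D>0$, so the bound in Theorem 3 is eventually of order $n^{-1/2}$. Also, two intervals of length of order $n^{-1/2}$, centered at $\hat\theta_M$ and $\hat\theta_C$, together form a valid confidence set. What the data cannot always do is choose between them, even when they are of order $n^{-1/3}$ apart. For the same reason, failure to reject the marginal Markov assumption does not show that the resulting bias is of the order of the standard error.

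Our results concern rates, and we have not studied finite sample performance. The threshold $K_0$ depends on $\eta$ and on the constants of the model, and would need calibration in practice. The proof of Lemma 1 gives no bound on $J$. Weights estimated more slowly than in (1) are not covered by the upper bounds.

## Supplementary Material

The proofs are given in order of logical dependence. All $O_p$ statements are uniform over the model under discussion. The constants $c$ and $K$ may change from line to line.

Put $g(s,u)=\lambda_3(u|s)-\bar\lambda_3(u)$. Since $H\asymp1$ and $\bar\lambda_3(u)$ minimizes $\int_0^uH(\lambda_3-x)^2ds$ over $x$,

$$\|g\|_2\asymp D,\qquad B=\int_{t_1}^tg(t_1,u)\,du. \tag{S1}$$

### S.1 Proof of Theorem 3

We first need a uniform version of the standard Cox asymptotics (Andersen and Gill, 1982). Some care is needed because the third risk set is empty at time zero.

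**Lemma S1 (Accuracy of the Cox fit).** Let $e(s,u)=\sup_{|z|\leqslant L}|\hat\kappa-\kappa|(s,u,z)$. Over $\mathcal C_0$, each of

$$|\hat\beta_j-\beta_j|,\qquad\sup|\hat S-S|,\qquad\|e\|_2,\qquad\|\hat\xi-\xi\|_2,\qquad|\hat\theta_C-\theta|$$

is $O_p(n^{-1/2})$.

*Proof.* Fix a transition $j$. The negative Hessian of the log partial likelihood is a sum, over events, of weighted covariance matrices of $Z$ in the risk set. On $|\beta|\leqslant L$, each subject at risk has weight at least $c/n$.

Given $Z$, a subject is observed to be at risk throughout $[\tau/2,\tau]$ with probability at least $c$. The same holds for having an observed transition in that interval. By Chebyshev's inequality and $\mathrm{Var}(Z)\succeq I/L$, with probability tending uniformly to one there are at least $cn$ events in $[\tau/2,\tau]$, each contributing at least $cI$. The log partial likelihood is then strongly concave on the ball, with curvature at least $cn$. Its score at $\beta_j$ is a martingale with variance $O(n)$. Hence $|\hat\beta_j-\beta_j|=O_p(n^{-1/2})$.

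Let $\tilde\Lambda_{0j}$ be the Breslow estimator computed with the true $\beta_j$. The number at risk $n_j(r)$ is binomial with success probability $p_j(r)$, where $p_1,p_2\geqslant c$ and $p_3(r)\geqslant cr$. Both $P\{n_j(r)=0\}$ and $E[\mathbb 1\{n_j(r)>0\}/n_j(r)]$ are $\lesssim1/\{np_j(r)\}$. The error of $\tilde\Lambda_{0j}(s,u]$ is a martingale increment minus $\int_s^u\mathbb 1\{n_j(r)=0\}\,d\Lambda_{0j}(r)$. Therefore

$$E\{\tilde\Lambda_{0j}(s,u]-\Lambda_{0j}(s,u]\}^2\lesssim\int_s^u\frac{dr}{np_j(r)}.$$

For $j=1,2$ this is $O(1/n)$, and Doob's inequality gives the same bound for the supremum over time. For $j=3$ it is $O\{\log(u/s)/n\}$. The factor $\log(u/s)$ is integrable over the wedge and bounded when $s=t_1$.

Replacing $\beta_j$ by $\hat\beta_j$ multiplies each increment by a factor between $\exp(\pm L|\hat\beta_j-\beta_j|)$. Capping does not increase the error. The functions $S$ and $\kappa$ are Lipschitz in the coefficients and in the capped cumulative hazards. This gives the claims for $\hat S$ and $\|e\|_2$, and the same rate for $e(t_1,t_1)$ and $e(t_1,t)$. Finally, sample averages of the true $\kappa$ and $\kappa R_3$ have variance $O(1/n)$ at every $(s,u)$, and all denominators in (3) are bounded below. The claims for $\hat\xi$ and $\hat\theta_C$ follow. ∎

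*Proof of Theorem 3.* Let $E_2$ denote expectation given the first half, and let $\rho=G/\hat G$. Then $\rho\asymp1$, its total variation in $u$ is bounded by a constant, and

$$E_2\{W(u)\mid Z,T_1,T_2\}=\rho(u,Z).$$

Define densities $H_0$ and $H_1$ on the wedge by

$$H_0\,ds=E_2\{W(u)Y_3(u);\,T_1\in ds\},\qquad H_1\,ds\,du=E_2\{W(u)\,dN_3(u);\,T_1\in ds\}.$$

The ratios $H_0/H$ and $H_1/(H\lambda_3)$ lie between $\inf\rho$ and $\sup\rho$. Put

$$\Delta=\|H_0-H\|_2+\|H_1-H\lambda_3\|_2,\qquad h(s,u)=\hat\xi(s,u)-\frac1u\int_0^u\hat\xi(s',u)\,ds'.$$

Note that $h$ is bounded and $\|h\|_2=\|\hat\xi\|_*$. Steps 1 to 3 apply to both models.

*Step 1: the marginal estimate.* The process $W(u)Y_3(u)$ is a difference of two uniformly bounded monotone processes. A monotone process defines a class of functions with nested subgraphs, hence a VC class. For a bounded VC class, the expected supremum of the empirical process is bounded uniformly in the law (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

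The denominator of $\hat\theta_M$ is therefore within $O_p(n^{-1/2})$ of $y(u)=\int_0^uH_0\,ds$, uniformly in $u$, and $y\geqslant c$ on $[t_1,t]$. Replacing it by $y$ leaves an average of bounded variables with mean $\int_{t_1}^ty(u)^{-1}\int_0^uH_1\,ds\,du$. Comparing this mean with $\bar\theta$ gives

$$|\hat\theta_M-\bar\theta|\lesssim\Delta+O_p(n^{-1/2}). \tag{S2}$$

*Step 2: the statistic $U$.* We may replace $\hat\xi$ by $h$ in $k_{ij}$. Then

$$|k_{ij}|\lesssim T_{2i}^{-1}\{|h(T_{1i},T_{2i})|+|h(T_{1j},T_{2i})|\}\,\mathbb 1\{\max(T_{1i},T_{1j})<T_{2i}\leqslant\tau\}.$$

The densities of $(T_1,T_2)$ on the wedge and of $T_1$ on $[0,\tau]$ are bounded, so $E_2k_{ij}^2\lesssim1$.

Let $\tilde h(s,u)=|h(s,u)|+u^{-1}\int_0^u|h(s',u)|\,ds'$ on the wedge and zero elsewhere, so that $\|\tilde h\|_2\leqslant2\|h\|_2$. The conditional mean of $|k_{ij}|$ given subject $i$ is $\lesssim\tilde h(T_{1i},T_{2i})$. Given subject $j$ it is $\lesssim\int\tilde h(T_{1j},u)\,du$. Both have second moment $\lesssim\|h\|_2^2$. The variance formula for U-statistics now gives

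$$U-E_2U=O_p(\|h\|_2\,n^{-1/2}+n^{-1}).$$

Next, $E_2U=\Gamma(H_1,H_0)$, where

$$\Gamma(f_1,f_0)=\int_0^\tau\frac1u\int_0^u\!\!\int_0^u\{h(s,u)-h(s',u)\}f_1(s,u)f_0(s',u)\,ds\,ds'du .$$

This bilinear form is antisymmetric, and $|\Gamma(f_1,f_0)|\leqslant2\|h\|_2\|f_1\|_2\|f_0\|_\infty$ by the Cauchy-Schwarz inequality. With $\Gamma_0=\Gamma(H\lambda_3,H)$ we obtain

$$|U-\Gamma_0|\lesssim\|h\|_2\,\Delta+O_p(\|h\|_2\,n^{-1/2}+n^{-1}). \tag{S3}$$

Symmetrizing in $s$ and $s'$ gives

$$\Gamma_0=\int_0^\tau\frac1{2u}\int_0^u\!\!\int_0^u\{\hat\xi(s,u)-\hat\xi(s',u)\}\{\lambda_3(u|s)-\lambda_3(u|s')\}H(s,u)H(s',u)\,ds\,ds'du. \tag{S4}$$

*Step 3: the statistic $V$.* Since $Q$ is bounded, integrating the pointwise variances over the wedge gives

$$V=\sum_{l=0}^1\left\|E_2\{Q(u)\hat\kappa\hat R_3^{\,l}\}\right\|_2+O_p(n^{-1/2}). \tag{S5}$$

By Assumption A1,

$$E_2\{Q(u)\mid Z\}=1-\rho(0,Z)-\int_{(0,u]}\frac{P(T\geqslant r\mid Z)}{\hat S(r|Z)}\,d\rho(r,Z). \tag{S6}$$

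*Step 4: the case $P\in\mathcal M$.* By (1), $\sup|\rho-1|=O_p(n^{-1/2})$, so $\Delta=O_p(n^{-1/2})$. Since $\theta=\bar\theta$, (S2) gives $\hat\theta_M-\theta=O_p(n^{-1/2})$.

The integrand in (S6) has bounded variation. Integration by parts shows that (S6) is $\lesssim\sup|\rho-1|$ in absolute value, so $V=O_p(n^{-1/2})$. By (S4), $\Gamma_0=0$, so $U=O_p(\|h\|_2\,n^{-1/2}+n^{-1})$. For large $K_0$, both checks in (6) therefore pass with probability at least $1-\eta/2$. The claim follows.

*Step 5: the case $P\in\mathcal C_0$.* Here $\rho$ need not be close to one. However, it has bounded variation, so Lemma S1 and (S6) give

$$E_2\{Q(u)\mid Z\}=1-\rho(u,Z)+O_p(n^{-1/2}),$$

uniformly in $u$ and $Z$. Moreover,

$$H_0-H=\lambda_{01}(s)E_2\{(\rho-1)\kappa\},\qquad H_1-H\lambda_3=\lambda_{01}(s)\lambda_{03}(u)E_2\{(\rho-1)\kappa R_3\}.$$

Together with (S5) and Lemma S1, this yields

$$\Delta\lesssim V+O_p(n^{-1/2}). \tag{S7}$$

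Substitute $\lambda_3=\lambda_{03}\{\hat\xi+(\xi-\hat\xi)\}$ in (S4). Using (2), $\lambda_{03}\asymp1$ and $H\asymp1$, we get

$$\Gamma_0\geqslant c\|h\|_2^2-K\|h\|_2\,\|\hat\xi-\xi\|_2. \tag{S8}$$

Work on an event of probability at least $1-\eta$ on which each $O_p$ term above, including those in Lemma S1, is at most a fixed multiple of its rate. If a check fails, then $\hat\theta=\hat\theta_C$, whose error is $\lesssim n^{-1/2}$.

If both checks pass, (S7) gives $\Delta\lesssim n^{-1/2}$. Then (S3), (S8) and the check on $U$ give

$$\|h\|_2^2\lesssim\|h\|_2\,n^{-1/2}+n^{-1},$$

so $\|h\|_2\lesssim n^{-1/2}$. Consequently $D\leqslant L(\|h\|_2+\|\hat\xi-\xi\|_2)\lesssim n^{-1/2}$. By (S2), $|\hat\theta-\theta|\leqslant|B|+Kn^{-1/2}$. Taking $K$ large enough for both bounds completes the proof. ∎

### S.2 Proof of Theorem 1

The separate root-$n$ bounds follow from Step 4 and Lemma S1. The upper bound for the union follows from Theorem 3, because $B=0$ on $\mathcal M$.

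For the lower bound, fix $G\in\mathcal G$ and take $P\in\mathcal C$ with this $G$. This is no restriction, since $B$ and $D$ do not depend on $G$. Consider the Markov law of the event history on $[0,\tau]$ with rates $(\lambda_1,\lambda_2,\bar\lambda_3)$. Let $\ell$ be its likelihood ratio with respect to the marginal law of the history under $P$. Define $dP'=\ell\,dP$ for the history and $Z$ jointly, and keep the same treatment and censoring mechanisms.

All rates are bounded above and below, so $\ell\asymp1$, with constants depending only on $L$ and $\tau$. Hence $P'$ satisfies Assumption B3 and belongs to $\mathcal M$. Also $\theta(P')=\bar\theta(P)$. The Kullback-Leibler divergence for the full data is

$$\mathrm{KL}(P,P')=\iint H\left(\lambda_3\log\frac{\lambda_3}{\bar\lambda_3}-\lambda_3+\bar\lambda_3\right)\leqslant\iint\frac{Hg^2}{\bar\lambda_3}\lesssim D(P)^2 . \tag{S9}$$

The divergence for the observed data is no larger.

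If $D(P)\leqslant cn^{-1/2}$ with $c$ small, Pinsker's inequality makes the total variation distance between the two samples less than $1-2\eta$. For $r<|B(P)|/2$, the events $\{|\hat\theta-\theta(P)|\leqslant r\}$ and $\{|\hat\theta-\theta(P')|\leqslant r\}$ are disjoint. They cannot both have probability at least $1-\eta$ under their respective laws. Thus $r_n(\mathcal M\cup\mathcal C)\geqslant|B(P)|/2$, and we take the supremum over $P$.

Finally, start from any $P\in\mathcal C_0$ and apply the same construction with third rates $\bar\lambda_3$ and $(1+cn^{-1/2})\bar\lambda_3$. The two resulting laws lie in $\mathcal M$, have divergence $\lesssim c^2/n$, and have estimands $\gtrsim cn^{-1/2}$ apart. This gives the remaining lower bound. ∎

### S.3 Proof of Lemma 1

Products, exponentials, reciprocals of positive functions and bounded bilinear maps preserve analyticity. By (3), $H_\vartheta$ is therefore analytic near $\Theta$ as a map into the continuous functions on the closed wedge, and $\bar\psi(\vartheta)$ is analytic. For $0\leqslant s\leqslant t_1$, put

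$$f_\vartheta(s)=H_\vartheta(s,t)-\bar\psi(\vartheta)H_\vartheta(s,t_1).$$

Then

$$m_k(\vartheta)=\int_0^{t_1}s^kf_\vartheta(s)\,ds,\qquad f_\vartheta(t_1)=H_\vartheta(t_1,t_1)\{\psi(\vartheta)-\bar\psi(\vartheta)\}. \tag{S10}$$

Fix $\vartheta_0\in\Theta$. The ring $\mathcal R$ of real-analytic germs at $\vartheta_0$ is local and Noetherian (Ruiz, 1993). Let $\mathfrak m$ be its maximal ideal. Krull's intersection theorem states that, for every ideal $\mathfrak a$ of such a ring,

$$\bigcap_{r\geqslant1}(\mathfrak a+\mathfrak m^r)=\mathfrak a$$

(Atiyah and Macdonald, 1969, Corollary 10.19, applied to $\mathcal R/\mathfrak a$). Take $\mathfrak a$ to be the ideal generated by all the $m_k$.

The probability densities $(k+1)t_1^{-k-1}s^k$ on $[0,t_1]$ converge weakly to the point mass at $t_1$. Each Taylor coefficient of $f_\vartheta$ at $\vartheta_0$ is a continuous function of $s$. So each Taylor coefficient of $(k+1)t_1^{-k-1}m_k(\vartheta)$ converges to the corresponding coefficient of $f_\vartheta(t_1)$.

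For fixed $r$, the image of $\mathfrak a$ in the finite-dimensional space $\mathcal R/\mathfrak m^r$ is a linear subspace, and hence closed. It follows that the germ of $f_\vartheta(t_1)$ lies in $\mathfrak a+\mathfrak m^r$ for every $r$. By Krull's theorem it lies in $\mathfrak a$.

Thus, near $\vartheta_0$, $f_\vartheta(t_1)$ is a finite combination of the $m_k$ with analytic coefficients. Dividing by $H_\vartheta(t_1,t_1)>0$ gives the required identity near $\vartheta_0$. Cover $\Theta$ by finitely many such neighborhoods and combine the coefficients with a smooth partition of unity. ∎

### S.4 Proof of Theorem 2

By Theorem 1 it suffices to find the order of the modulus as $\varepsilon\to0$. Both lower bounds use the following observation. Suppose $\lambda_3(u|s)=\Phi\{u,v(s)\}$, where $\partial\Phi/\partial x$ has constant sign and absolute value $\asymp1$ on an interval containing zero and the range of $v$. Then

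$$D\lesssim\|v\|_2,\qquad|B|\geqslant c|v(t_1)|-K\|v\|_2 . \tag{S11}$$

The first bound follows by taking $x=\Phi(u,0)$ in (2). The second follows because $|\bar\lambda_3(u)-\Phi(u,0)|\lesssim\|v\|_2$ for $u\geqslant t_1$.

*Part (a), upper bound.* Let $\gamma=\alpha+1$. The cumulative baseline hazards have bounded Hölder norm of order $\gamma$, which means Lipschitz when $\alpha=0$. By (3), so does $g(\cdot,u)$, uniformly in $u$.

For $0<b\leqslant t_1\leqslant u$, the function $g(\cdot,u)$ is therefore within $O(b^\gamma)$ of a polynomial of degree less than $\gamma$ on $[t_1-b,t_1]$. Equivalence of norms on polynomials of bounded degree gives

$$|g(t_1,u)|\lesssim b^{-1/2}\left\{\int_0^ug(s,u)^2ds\right\}^{1/2}+b^\gamma .$$

By (S1), $|B|\lesssim b^{-1/2}D+b^\gamma$. Taking $b=\varepsilon^{2/(2\gamma+1)}$ gives $\omega_{\mathcal C_\alpha}(\varepsilon)\lesssim\varepsilon^{2\gamma/(2\gamma+1)}$.

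*Part (a), lower bound.* Use (5) with $v(s)=b^\gamma\varphi\{(s-t_1)/b\}$, where $\varphi$ is smooth, is supported in $[-1,1]$, and has $\varphi(0)>0$. If $\varphi$ is scaled by a small enough constant, then $P_v\in\mathcal C_\alpha$ for all small $b$. By (S11), $D\lesssim b^{\gamma+1/2}$ and $|B|\gtrsim b^\gamma$. Hence $\omega_{\mathcal C_\alpha}(\varepsilon)\asymp\varepsilon^{2\gamma/(2\gamma+1)}$, which proves (a).

*Part (b), upper bound.* Write $k_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We show that $\omega_{\mathcal C_{\exp}}(\varepsilon)\asymp\varepsilon k_\varepsilon^{1/2}$. As in other mixture problems (e.g., Polyanskiy and Wu, 2021), $k_\varepsilon$ is the effective dimension of a family of mixtures.

With constant baselines, $s\mapsto H(s,u)g(s,u)$ is a signed mixture of exponentials $e^{-sx}$, with $|x|\lesssim1$ and total variation $\lesssim1$. Its Taylor polynomial $p$ of degree less than $k$ approximates it within $K^k/k!$ on $[0,u]$.

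The Legendre polynomials satisfy $(1-x^2)^{1/4}|P_j(x)|\leqslant\{2/(\pi j)\}^{1/2}$ for $j\geqslant1$ and $|x|\leqslant1$ (Szegő, 1975, Theorem 7.3.3). Expand $p$ in Legendre polynomials on $[0,u]$. The point $t_1$ corresponds to an $x$ with $1-x^2=4t_1(u-t_1)/u^2$. By the Cauchy-Schwarz inequality,

$$p(t_1)^2\lesssim k\,(u-t_1)^{-1/2}\int_0^up(s)^2ds,\qquad t_1<u\leqslant t.$$

Since $H\asymp1$,

$$|g(t_1,u)|\lesssim k^{1/2}(u-t_1)^{-1/4}\left[\left\{\int_0^ug(s,u)^2ds\right\}^{1/2}+\frac{K^k}{k!}\right].$$

The function $(u-t_1)^{-1/4}$ is square integrable, so $|B|\lesssim k^{1/2}(D+K^k/k!)$. For $k=\lceil2k_\varepsilon\rceil$ and small $\varepsilon$, we have $K^k/k!\leqslant\varepsilon$. This proves the upper bound.

*Part (b), lower bound.* Let $k$ be odd with $k\sim k_\varepsilon/2$. Let $\iota$ be a fair coin with values $0$ and $1$. Given $\iota=i$, draw $\zeta$ from a law $\nu_i$ on $\{0,1/k,\ldots,1\}$, where $\nu_0$ is uniform and $\nu_1$ is chosen below. Set

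$$Z_1=\log(1+\iota+\zeta),\qquad Z_2=\log(1+\iota),$$

and let any other coordinates be independent fair coins. Then $\mathrm{Var}(Z)$ is bounded below, uniformly in $k$ and $\nu_1$.

Take all baselines equal to one, with $R_1=1$, $R_2=e^{Z_1}$ and $R_3=e^{Z_2}$. Then $\kappa=\exp\{-s-s\zeta-u(1+\iota)\}$. Writing $\mathcal L_i(s)=\int e^{-sx}\,d\nu_i(x)$, we obtain

$$\lambda_3(u|s)=1+\frac{1+v(s)}{e^u+1+v(s)},\qquad v=\frac{\mathcal L_1-\mathcal L_0}{\mathcal L_0}.$$

So (S11) applies whenever $|v|\leqslant1/2$.

Since $k$ is odd, $q_k(x)=\sin(k\arcsin x)/(kx)$ is a polynomial of degree $k-1$. It satisfies $q_k(0)=1$ and $|q_k(x)|\leqslant\min\{1,1/(k|x|)\}$ on $[-1,1]$. Its numerator is a Chebyshev polynomial up to sign, so its absolute coefficients sum to at most $3^k$. Define

$$y(s)=k(1-e^{-s/k}),\qquad p(s)=k^{1/2}\,y(s)\,q_k\!\left\{\frac{y(s)-y(t_1)}{\tau}\right\}.$$

On $[0,\tau]$ we have $0\leqslant y\leqslant\tau$ and $e^{-\tau}\leqslant y'\leqslant1$. Consequently

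$$p(0)=0,\qquad\|p\|_2\lesssim1,\qquad\|p\|_\infty\lesssim k^{1/2},\qquad p(t_1)\gtrsim k^{1/2}.$$

As $p$ is a polynomial of degree $k$ in $e^{-s/k}$, we can write $p(s)=\sum_{j=0}^k\sigma_je^{-sj/k}$. Here $\sum_j|\sigma_j|\leqslant(Kk)^k$ and $\sum_j\sigma_j=p(0)=0$.

Set $\nu_1\{j/k\}=1/(k+1)+\varepsilon\sigma_j$. This is a probability distribution for small $\varepsilon$, because $(k+1)(Kk)^k=\varepsilon^{-1/2+o(1)}$. Then $v=\varepsilon p/\mathcal L_0$ with $\mathcal L_0\asymp1$, and $\|v\|_\infty\to0$. By (S11), $D\lesssim\varepsilon$ and $|B|\gtrsim\varepsilon k_\varepsilon^{1/2}$. Rescaling $\varepsilon$ by a constant proves (b).

*Part (c).* In the notation of Section S.3,

$$f_\vartheta(s)=\bar\psi\,H(s,t_1)\left[\exp\left\{-\int_{t_1}^tg(s,u)\,du\right\}-1\right].$$

By (S10) and (S1), $|m_k|\lesssim D$ for $k\leqslant J$. The $w_k$ are bounded, so Lemma 1 gives $|B|\lesssim|\psi-\bar\psi|\lesssim D$. Hence $\omega_{\mathcal C}(\varepsilon)\lesssim\varepsilon$, and (c) follows from Theorem 1. ∎

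### S.5 Proof of Theorem 4

*Part (a).* By the delta method, $\hat m_k=\hat\mu_k(t)-\hat{\bar\psi}\hat\mu_k(t_1)$ is RAL for $m_k$. Let $\phi_k$ be its influence function, let $\bar\phi$ be that of $\hat{\bar\psi}$, and let $\vartheta^*$ be the limit of $\hat\vartheta$.

If $P\in\mathcal M$, then $m_k=0$ and $\hat m_k=O_p(n^{-1/2})$. So $\hat\psi$ is asymptotically linear for $\psi=\bar\psi$, with influence function

$$\phi=\bar\phi+\sum_kw_k(\vartheta^*)\phi_k .$$

Along a path in $\mathcal M$, all the $m_k$ remain zero and $\psi=\bar\psi$. Hence $E(\phi_k\dot\ell)=0$, and $E(\phi\dot\ell)$ is the derivative of $\psi$.

If $P\in\mathcal C$, then (7) is a smooth function of estimators that are RAL in $\mathcal C$. By Lemma 1, the same function of their targets equals $\psi$ throughout $\mathcal C$. The delta method and the chain rule show that $\hat\psi$ is RAL in $\mathcal C$.

If $P$ lies in both models, both arguments apply. They give the same influence function, since an estimator has at most one.

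*Part (b).* Let $v$ be smooth with $v(0)=0$, and consider the laws $P_{\varepsilon v}$ and $P'_{\varepsilon v}$ of Section 3. For small $|\varepsilon|$ they form paths through $P_0$ in $\mathcal C_\alpha$ and in $\mathcal M$, respectively, with the same $G$. Their hazards are bounded away from zero and are smooth in $\varepsilon$ with bounded derivatives. Both paths are therefore differentiable in quadratic mean. Denote their observed data scores by $\dot\ell$ and $\dot\ell'$.

The two laws differ only in the third conditional rate, by $O\{|\varepsilon v(s)|\}$. As in (S9), their Kullback-Leibler divergence, and hence their squared Hellinger distance, is $\lesssim\varepsilon^2\|v\|_2^2$ for small $\varepsilon$, with a constant free of $v$. Letting $\varepsilon\to0$ gives

$$E(\dot\ell-\dot\ell')^2\lesssim\|v\|_2^2 .$$

Along $P'_{\varepsilon v}$ the estimand is constant. Along $P_{\varepsilon v}$ its derivative is $c_0v(t_1)$, where $c_0=\int_{t_1}^t\partial_x\Phi(u,0)\,du\neq0$. An RAL estimator with influence function $\phi$ would therefore satisfy

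$$|c_0v(t_1)|=|E\{\phi(\dot\ell-\dot\ell')\}|\lesssim(E\phi^2)^{1/2}\,\|v\|_2$$

for every such $v$. This fails for bumps with $v(t_1)=1$ and shrinking support. ∎
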